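# A SUPERLINEARLY CONVERGENT VARIABLE METRIC METHOD FOR MINIMIZING TAME CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a deterministic variable metric method for minimizing a convex function with bounded level sets. It uses only the value and one subgradient at each trial point. Arithmetic is exact, and all rates count every evaluation. The method converges at least linearly for each such function. If the function is subanalytic, accuracy ε is reached after $O((\log\log(1/\varepsilon))^3)$ evaluations, with a constant that depends on the function. No growth, uniqueness or nondegeneracy condition is needed for this. If the function is the maximum of finitely many $C^2$ functions and grows quadratically about a unique minimizer, the convergence is R-superlinear. The metric is updated from a form of Euler's identity, which takes the place of the secant equation.

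## 1. Introduction

Han [10] extended variable metric methods to functions of the form

$$\gamma(x)=\max_{i=1,\dots,m} f_i(x),\qquad x\in R^n, \tag{1.1}$$

with smooth $f_i$. He pointed out two differences between his method and the steepest descent method of Dem'yanov [6], which can jam. The metric varies, and the gradients of the inactive functions are used. The methods of Wolfe [21] and Lemaréchal [12], with which he also compared his own, need just one subgradient at each point and do not need the form (1.1).

This comparison raises a question. Can a variable metric, supplied with just one active gradient at each point, give both global and superlinear convergence?

We show that it can for a wide class of convex functions with bounded level sets. The class contains every such function that is subanalytic, however degenerate its minimizers are. Examples are convex maxima of finitely many analytic functions, largest eigenvalues of affine symmetric matrix functions, and Chebyshev errors of linear approximation problems with analytic data on a cube. The class also contains the convex functions (1.1) with $C^2$ pieces that grow quadratically about a unique minimizer. Linear independence and strict complementarity are not required.

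A single method serves for all these functions. It is not given the optimal value, the number of pieces, the index of the active piece, or any constant of the problem.

The reason is geometric. After an affine change of variables, the bottom of the epigraph of such a function approaches a fixed convex body, and this body is carried onto its own lower parts by the flow of an affine vector field. Suitably placed subgradients give linear equations for such a field. Once the field is known, the point and the metric can be advanced together through many orders of magnitude.

Throughout the paper γ is a finite convex function on $R^n$ with bounded level sets. Its least value is $\gamma^*$ and its set of minimizers is $S$. An *evaluation* at $x$ returns $\gamma(x)$ and an arbitrary subgradient $g$. When γ has the form (1.1), every active gradient is a subgradient. We put $d=n+1$, and call the last coordinate $h(x,s)=s$ of a point of $R^d$ its *height*. Norms of vectors are Euclidean, $e_1,\dots,e_d$ are the coordinate vectors, and $B(r)$ is the closed ball of radius $r$ about the origin.

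## 2. The Method

Consider first the function $\gamma(u,v)=\max\{u^2+v,\;3u^2-v\}$. Both pieces satisfy the same Euler identity

$$\gamma(x)-\gamma^*=g^TG(x-x^*),\qquad G=\mathrm{diag}(1/2,\,1). \tag{2.1}$$

This equation is linear in the unknowns $\gamma^*$, $G$ and $Gx^*$, and it can be written down without knowing which piece produced $g$. It says that a certain affine vector field on $R^d$ is tangent to the graph of γ. Our method fits such a field to the observed subgradients.

For a real number φ, let

$$\Psi_\varphi(x,s)=\max\{\gamma(x)-s,\;s-\varphi\},\qquad E(\varphi)=\{\Psi_\varphi\le 0\}.$$

Thus $E(\varphi)$ is the epigraph cut off at height φ. Set $\rho=2d^{3/2}$. A *frame* is a pair $(\varphi,T)$, where $T(y)=T(0)+Ay$ is an invertible affine map of $R^d$ such that

$$T(B(1))\subset E(\varphi)\subset T(B(\rho)). \tag{2.2}$$

The matrix $(AA^T)^{-1}$ is the current metric. The first $n$ coordinates of $T(0)$ are the current estimate of a solution. Its error in function value is at most the *gap* $t=\varphi-\gamma^*$. The gap is unknown, but the computable number $w(T)=\|A^Te_d\|$ satisfies

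$$2w(T)\le t\le 2\rho\, w(T). \tag{2.3}$$

An iteration is built from four procedures.

**Rounding.** This is the shallow cut ellipsoid method [9, Section 3.3]. It tries to turn a given pair $(\varphi,T)$ into a frame with the same φ. Let $P=T^{-1}E(\varphi)\cap B(5\rho^2)$, and start with the ellipsoid $B(5\rho^2)$. Given an ellipsoid $F(B(1))\supset P$, with $F$ affine, test the $2d$ points $F(\pm e_i/(2d))$ for membership in $P$.

If one of them is outside $P$, a subgradient of $\Psi_\varphi\circ T$ or of the norm gives a half-space that contains $P$ and has this point on its boundary. The shallow cut formula encloses the part of the ellipsoid in this half-space in a new ellipsoid, whose volume is at most $e^{-1/(20d)}$ times the old volume. Continue with the new ellipsoid. Reject the pair if more than $20d^2\log(10\rho^2)$ cuts are made.

If all $2d$ points lie in $P$, stop. Accept if $F(B(1))$ lies in the interior of $B(5\rho^2)$, and return φ with the map $y\mapsto T(F(y/\rho))$. Otherwise reject.

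**Safe step.** Given a frame $(\varphi,T)$, apply rounding to $(h(T(0)),T)$.

**Ray search.** Given a frame and a unit vector $u$, let $\psi(z)=\Psi_\varphi(T(zu))$. This convex function is negative at zero and has exactly one positive root $z^*$, which lies in $[1,\rho]$. An evaluation gives $\psi(z)$ and a subgradient $\psi'(z)$.

We keep a bracket $[a,b]$ containing $z^*$ and a *speed* $j$. Initially $[a,b]=[0,\rho]$ and $j=1$. In one *round* we put $l=b-a$ and compute

$$\mu_i=\frac{\psi(b+il)}{\psi'(b+il)}\quad(i=1,2),\qquad \hat z=b+l-\frac{l\,\mu_1}{\mu_2-\mu_1}. \tag{2.4}$$

Two more evaluations decide whether the interval of length $2^{-j}l$ centered at $\hat z$ contains $z^*$. If it does, it becomes the bracket and $j$ is doubled. If it does not, or if $\mu_1=\mu_2$, the round *fails*. We then bisect the old bracket and replace $j$ by $\max\{1,j/2\}$.

After the last round we evaluate γ at $x$, where $(x,s)=T(bu)$. If $\gamma(x)\ge s$, we record the pair

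$$p=bu,\qquad \nu=A^T(g,-1)/\|A^T(g,-1)\|.$$

By the subgradient inequality, a recorded pair satisfies

$$\nu^T(y-p)\le 0\quad\text{whenever } T(y)\text{ is in the epigraph of }\gamma. \tag{2.5}$$

**Extrapolation.** For an affine vector field $V(y)=Gy+v$ on $R^d$, let $\|V\|^2=\|G\|_F^2+\|v\|^2$. We write $\exp(\sigma V)$ for its flow at time σ. This is an affine map, obtained from the exponential of a matrix of order $d+1$. Given the recorded pairs and a number τ, solve the quadratic programming problem

$$\begin{aligned}
\min_V\quad &\|V\|^2\\
\text{s.t.}\quad &|\nu^TV(p)|\le e^{-\tau} &&\text{for each recorded }(p,\nu),\\
&e_d^TAV(y)=-w(T) &&\text{whenever } h(T(y))=\varphi .
\end{aligned} \tag{2.6}$$

The last constraint amounts to $d$ linear equations. It ensures that the flow takes hyperplanes on which $h\circ T$ is constant to hyperplanes of the same kind. If (2.6) is feasible, put

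$$\sigma=\frac{\tau}{8(1+\|V\|)},\qquad T'=T\circ\exp(\sigma V). \tag{2.7}$$

Let $\varphi'$ be the common value of $h(T'(y))$ at the points where $h(T(y))=\varphi$, and apply rounding to $(\varphi',T')$.

We can now state the method. Fix a sequence $u_1,u_2,\dots$ that is dense in the unit sphere of $R^d$. Iteration $k$ starts with a frame $(\varphi_k,T_k)$ and a positive integer $M=M_k$, where $M_1=1$.

1. Perform ray searches along $u_1,\dots,u_M$, with $M$ rounds each.
2. Extrapolate from $(\varphi_k,T_k)$ with each of $\tau=2,4,\dots,2^M$. Among the accepted frames and the current one, keep one with the least φ.
3. Take $M^2$ safe steps, and call the result $(\varphi_{k+1},T_{k+1})$.
4. Call the iteration *successful* if $w(T_{k+1})\le e^{-M^3}w(T_k)$. Set $M_{k+1}=M+1$ if it is, and $M_{k+1}=\max\{1,M-1\}$ otherwise. If $k+1=2^i$ and $M_{k+1}<i$, raise $M_{k+1}$ to $i$.

To obtain the first frame, take any point $x^0$ and put $\varphi_1=\gamma(x^0)+1$. Apply rounding, with no limit on the number of cuts, to the maps $y\mapsto(x^0,\varphi_1-\frac12)+2^iy$ for $i=0,1,\dots$ until one is accepted.

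It may help to compare the method with earlier ones. The search for a superlinearly convergent method based on values and subgradients is recounted by Mifflin and Sagastizábal [16]. Lemaréchal and Mifflin [13] gave such a method in one variable. In several variables, quasi-Newton bundle methods [17] and the VU-algorithm [15] have superlinear rates under regularity assumptions, but these rates count outer iterations or serious steps. The method of Lewis and Wylie [14] uses Hessians and is analyzed at nondegenerate solutions.

Charisopoulos and Davis [4] obtain superlinear convergence from subgradients when the function is sharp and semismooth and its optimal value is known. Under quadratic growth and a generic smooth substructure, Davis and Jiang [5] obtain a nearly linear rate. Those two papers allow nonconvex functions, which we do not. For recent work on unmodified quasi-Newton methods applied to nonsmooth functions, see [8, 22]. We know of no earlier result giving a superlinear rate, in evaluations of the value and one subgradient, for either class described in the introduction.

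Several ingredients are borrowed. Jacobson and Oksman [11] based a method for smooth functions on (2.1) with $G$ a multiple of the identity. The ray search combines the classical use of $\psi/\psi'$ at a root of unknown multiplicity with the speed control of Abbott [1], much as Sagraloff and Mehlhorn [20] do for polynomials. Producing symmetries of convex bodies by rescaling is a technique associated with Benzécri [2]. Tameness was used to obtain superlinear convergence of Newton's method by Bolte, Daniilidis and Lewis [3].

## 3. Convergence

Let $t_k=\varphi_k-\gamma^*$. Let $N_k$ be the number of evaluations made before iteration $k$, not counting the finitely many used to find the first frame. For $N_k\le N<N_{k+1}$, put $\varepsilon_N=t_k$ and let $x(N)$ be the estimate given by the $k$-th frame. Then $\gamma(x(N))-\gamma^*\le\varepsilon_N$.

We begin with the properties that need convexity alone.

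**Lemma 3.1:** Rounding takes $O(d^3\log d)$ evaluations, and returns a frame whenever it accepts. It accepts if $T^{-1}E(\varphi)$ lies in $B(2\rho)$ and contains a ball of radius $1/2$.

Proof: The count follows from the limit on the number of cuts. When all test points lie in $P$, so does $F(B(1/\rho))$, which is contained in their convex hull. On acceptance, $P$ is nonempty and lies in the interior of $B(5\rho^2)$. Convexity then gives $P=T^{-1}E(\varphi)$, and (2.2) follows.

Under the last hypothesis, comparison of volumes shows that the limit on cuts is not exceeded. At the stop, $F(B(1/\rho))\subset B(2\rho)$. Hence $F(B(1))\subset B(2\rho+2\rho^2)$, and the pair is accepted. ■

The same argument shows that the search for the first frame terminates.

**Theorem 3.2:** There is an absolute constant $c>0$ such that, for every convex γ with bounded level sets,

$$\varepsilon_N\le t_1\exp\Big(1-\frac{cN}{d^{9/2}\log d}\Big).$$

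Proof: In a safe step the new set $T^{-1}E(h(T(0)))$ contains half of $B(1)$ and lies in $B(\rho)$. It is therefore accepted. The level falls by at least $w(T)$, so by (2.3) the gap is multiplied by at most $1-1/(2\rho)$.

Thus iteration $k$ multiplies the gap by at most $\exp(-M_k^2/(2\rho))$ and takes $O(M_k^2d^3\log d)$ evaluations. An unfinished iteration does not affect the form of the bound, because Step 4 gives $M_k^2\le4\sum_{j<k}M_j^2$ for $k\ge2$. ■

In particular the method cannot jam. This linear rate is slower than that of the ordinary ellipsoid method and serves only as a safeguard.

We now state the assumptions for the faster rates. Fix a polynomially bounded o-minimal structure on the real field, and call its definable sets and functions *tame*. The reader may take these to be the globally subanalytic ones. They include all semialgebraic functions and the restrictions of continuous subanalytic functions to cubes. We use the following standard facts [7].

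* Sets and functions defined from tame ones by first order formulas are tame.
* A tame function of one variable is piecewise $C^2$ and piecewise monotone. In a tame family of subsets of $R$, the number of connected components is uniformly bounded.
* A tame family of nonempty sets has a tame selection.
* A tame function $f$ on $(0,1)$ satisfies $|f(t)|\le t^{-C}$ for some $C$ and all small $t$. If $f(t)\to0$ as $t\to0$, then $|f(t)|\le t^\kappa$ for some $\kappa>0$ and all small $t$.

Until Theorem 3.8 we assume one of the following conditions.

**(A)** The restriction of γ to every cube is tame.

**(B)** The function γ has a unique minimizer $x^*$, and near $x^*$ there is a tame function $\gamma_0$ with

$$|\gamma(x)-\gamma_0(x)|\le\vartheta(\|x-x^*\|)\,(\gamma(x)-\gamma^*),$$

where ϑ is nondecreasing and $\vartheta(r)\to0$ as $r\to0$.

We write **(B′)** for (B) with $\vartheta(r)=O(r^\theta)$ for some $\theta>0$. The function $\gamma_0$ need not be convex, and it is not known to the method.

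From now on $\gamma^*=0$, $x^*$ is a minimizer, and $K(t)=\{x:\gamma(x)\le t\}$. The letters $c$, $C$ and κ denote positive constants. They may depend on γ, on $n$ and on the sequence $\{u_i\}$, and they may change from line to line.

Under (A), let $\gamma_0$ be the restriction of γ to a sufficiently large cube $U$, and put $\omega(t)=0$. Under (B), let $U$ be a closed ball about $x^*$ on which $\gamma/2\le\gamma_0\le2\gamma$, and put $\omega(t)=\vartheta(3\rho\,\mathrm{diam}\,K(4t))$. In both cases $\omega(t)\to0$. With $K_0(t)=\{x\in U:\gamma_0(x)\le t\}$, we have for small $t$

$$|\gamma(x)-\gamma_0(x)|\le\omega(t)\gamma(x)\quad\text{if }\|x-x^*\|\le3\rho\,\mathrm{diam}\,K(4t), \tag{3.1}$$

$$K(t/2)\subset K_0(t)\subset K(2t). \tag{3.2}$$

The supremum of $\mathrm{dist}(x,S)$ over $K_0(2t)$ is a tame function of $t$ that tends to zero. Hence, for small $t$,

$$\mathrm{dist}(x,S)\le t^\kappa\quad\text{for }x\in K(t). \tag{3.3}$$

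It follows that under (B′) the function $\omega(t)$ is bounded by a positive power of $t$.

We denote the Hausdorff distance by $d_H$, and put $X[\lambda]=X\cap\{h\le\lambda\}$. Suppose that $X$ and $X'$ are compact convex subsets of a fixed ball, and that both have least height zero. Then

$$d_H(X[\lambda],X'[\lambda'])\le\frac{C}{\lambda}\big(d_H(X,X')+\lambda'-\lambda\big)\qquad(0<\lambda\le\lambda'\le2). \tag{3.4}$$

To see this, pass from a point of one set to the nearest point of the other. Then contract toward a lowest point until the required height is reached.

The next lemma describes the limiting shape of the epigraph.

**Lemma 3.3:** There are invertible affine maps $R_t$ of $R^d$ with $h\circ R_t=th$, a convex body $Z$ whose heights fill $[0,2]$, and an affine field $V_0$, with the following properties.

(a) The sets $X_t=R_t^{-1}E(2t)$ satisfy $d_H(X_t,Z)\le C\delta(t)$ for small $t$, where $\delta(t)=t^\kappa+\omega(t)$.

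(b) We have $h\circ\exp(\sigma V_0)=e^{-\sigma}h$, and $\exp(\sigma V_0)Z=Z[2e^{-\sigma}]$ for $\sigma\ge0$.

Proof: Select, tamely in $t$, a list of $n+1$ points of $K_0(t)$ whose simplex has at least half the supremal volume. Let $L_t$ be the affine map of $R^n$ that takes the origin and the coordinate vectors to these points. Replacing one vertex at a time shows that $L_t^{-1}K_0(t)\subset[-2,2]^n$. By (3.2), $L_t^{-1}K(2t)$ contains the standard simplex. Convexity gives

$$K(t)\subset K(\lambda t)\subset x^*+\lambda(K(t)-x^*)\qquad(\lambda\ge1).$$

Consequently, for each fixed $\lambda>0$ and all small $t$, the sets $L_t^{-1}K(\lambda t)$ are uniformly bounded and contain balls of a fixed radius.

Put $R_t(y,s)=(L_t(y),ts)$ and

$$Y_t=R_t^{-1}\{(x,s):x\in U,\ \gamma_0(x)\le s\le2t\}.$$

This is a bounded tame family. For each $y$, the function $\mathrm{dist}(y,Y_t)$ is tame and bounded in $t$, so it has a limit as $t\to0$. The convergence is uniform on bounded sets, because these functions are 1-Lipschitz in $y$. Thus $Y_t$ converges in Hausdorff distance to the zero set $Z$ of the limit. This set is tame, and so $d_H(Y_t,Z)\le t^\kappa$.

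We next compare $Y_t$ with $X_t$, writing $\omega=\omega(t)$. If $\gamma_0(x)\le s\le2t$, then (3.1) and (3.2) give $\gamma(x)\le s+4\omega t$. Contracting $(x,s+4\omega t)$ toward $(x^*,0)$ by the factor $1/(1+2\omega)$ gives a point of $E(2t)$. Conversely, contract a point of $E(2t)$ toward $(x^*,0)$ by the factor $1/(1+\omega)$, and then multiply its height by $1+\omega$. This gives a point of $R_tY_t$. Both displacements are $O(\omega)$ after $R_t^{-1}$ is applied, which proves (a).

The set $Z$ is convex and has the stated heights, because this is true of every $X_t$. It has interior points because $X_t\supset L_t^{-1}K(t)\times[1,2]$.

For fixed $\lambda>0$, the maps $R_t^{-1}R_{\lambda t}$ are bounded as $t\to0$, since $L_t^{-1}L_{\lambda t}$ takes the standard simplex into $L_t^{-1}K(2\lambda t)$. Being tame in $t$, they have a limit $S_\lambda$. Clearly $S_1$ is the identity, $S_\lambda S_\mu=S_{\lambda\mu}$, and $h\circ S_\lambda=\lambda h$.

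The homomorphism $\lambda\mapsto S_\lambda$ is tame. It is therefore continuous at some point, and hence everywhere. Thus $S_{e^{-\sigma}}=\exp(\sigma V_0)$ for an affine field $V_0$. Finally, for $\lambda\le1$ we have $R_t^{-1}R_{\lambda t}X_{\lambda t}=X_t[2\lambda]$. Letting $t\to0$ and using (3.4) gives $S_\lambda Z=Z[2\lambda]$. ■

The body $Z$ may have other symmetries, so the method cannot be expected to find $V_0$ itself. Let $\mathcal W$ be the linear space of affine fields $W$ such that $\nu^TW(y)=0$ for every boundary point $y$ of $Z$ with $h(y)<2$ and every outer normal ν at $y$. For a unit vector ν, call $(p,\nu)$ a *ζ-pair* if

$$\mathrm{dist}(p,Z[1])\le\zeta\qquad\text{and}\qquad\nu^T(y-p)\le\zeta\ \text{ for all }y\in Z.$$

We show that finitely many such pairs determine $\mathcal W$ in a stable way.

**Lemma 3.4:**

(a) The field $V_0$ belongs to $\mathcal W$. A trajectory of a field in $\mathcal W$ that starts in $Z$ remains in $Z$, in either direction of time, as long as its height is less than 2.

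(b) For small ζ, every ζ-pair and every $W\in\mathcal W$ satisfy $|\nu^TW(p)|\le C\sqrt\zeta\,\|W\|$.

(c) There are $\zeta_0>0$ and boundary points $y_1,\dots,y_r$ of $Z$, of height less than $1-\zeta_0$, with the following property. If $(p_i,\nu_i)$ are $\zeta_0$-pairs and $\|p_i-y_i\|\le\zeta_0$ for each $i$, then

$$\|W\|\le C\max_i|\nu_i^TW(p_i)|\qquad\text{for all }W\perp\mathcal W.$$

Proof: (a) Let $y\in Z$ and $h(y)<2$. By Lemma 3.3(b), $\exp(\sigma V_0)y\in Z$ for small σ of either sign. Differentiating at $\sigma=0$ shows that $V_0\in\mathcal W$.

Now let $y(\sigma)$ be a trajectory of $W\in\mathcal W$, and let $\pi(\sigma)$ be its projection on $Z$. Near a time at which $y\in Z$ and $h(y)<2$, we also have $h(\pi)<2$, and so $(y-\pi)^TW(\pi)=0$. Therefore

$$\Big|\frac{d}{d\sigma}\,\tfrac12\|y-\pi\|^2\Big|=|(y-\pi)^T(W(y)-W(\pi))|\le\|W\|\,\|y-\pi\|^2.$$

Gronwall's inequality shows that the trajectory cannot leave $Z$ at such a time.

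(b) Let $\|W\|=1$, and take $y\in Z[1]$ within ζ of $p$. By (a), both points $\exp(\pm\sqrt\zeta\,W)y$ lie in $Z$. Taylor's formula gives $\pm\sqrt\zeta\,\nu^TW(y)\le C\zeta$, and (b) follows.

(c) Define $\mathcal W_1$ in the same way as $\mathcal W$, but using only points of height less than 1. Then $\mathcal W\subset\mathcal W_1$. The affine map $S_{1/2}$ takes $Z$ onto $Z[1]$ and halves heights, so it carries $\mathcal W$ isomorphically onto $\mathcal W_1$. The two spaces have the same dimension and are therefore equal.

Call a boundary point *regular* if it has just one unit outer normal. Every normal at a boundary point is a nonnegative combination of limits of normals at regular points tending to it. This is [19, Theorem 25.6], applied to the gauge of $Z$ about an interior point.

Hence the functionals $W\mapsto\nu^TW(y)$, taken at regular points of height less than 1, have common kernel $\mathcal W$. Finitely many of them, say at $y_1,\dots,y_r$, already have this kernel. They satisfy the required inequality on $\mathcal W^\perp$, and so do all sufficiently close functionals.

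Finally, as $\zeta_0\to0$, every limit of vectors $\nu_i$ as in the statement is a unit outer normal at $y_i$. That normal is unique. Thus the functionals $W\mapsto\nu_i^TW(p_i)$ are sufficiently close when $\zeta_0$ is small. ■

We must also be able to find accurate pairs cheaply. Bisection would use as many evaluations as the extrapolation saves. The ray search is faster because a tame function is close to a power at most scales.

**Lemma 3.5:** For a tame family of positive functions $q$ on $(0,\infty)$ there are constants $\bar\beta$ and $C$ with the following property. For each member $q$ and each $\eta\in(0,\frac12]$ there is a union $J$ of at most $C$ intervals, each of length at most $C\log(1/\eta)$, such that if $\log l\notin J$, then

$$\Big|\log\frac{q(\xi)}{q(l)}-\beta\log\frac{\xi}{l}\Big|\le\eta\qquad(l/4\le\xi\le4l)$$

for some β with $|\beta|\le\bar\beta$.

Proof: Each $q$ is $C^2$ outside a set of uniformly bounded cardinality. Off this set, the first two derivatives of $\log q$ with respect to $\log\xi$ are

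$$\beta(\xi)=\xi q'(\xi)/q(\xi)\qquad\text{and}\qquad\xi\beta'(\xi).$$

Both are tame in ξ and the parameters of the family.

Suppose that for every $b>0$ some member is $C^2$ and has $|\beta|>b$ throughout an interval $[\xi,2\xi]$. A tame selection then makes $\max\{q(2\xi)/q(\xi),\,q(\xi)/q(2\xi)\}$ a tame function of $b$ that is at least $2^b$. This contradicts polynomial boundedness. So for some $\bar\beta$, every interval on which $q$ is $C^2$ and $|\beta|>\bar\beta$ has logarithmic length at most $\log2$.

Next consider an interval on which $q$ is $C^2$, $|\beta|\le\bar\beta$ and $|\xi\beta'|>\eta$. There β is monotone, so the logarithmic length of the interval is at most $2\bar\beta/\eta$. The supremum of the ratio of the endpoints, over all such intervals and all members, is thus a finite function of η. It is tame and nonincreasing, and hence at most $\eta^{-C}$.

The three exceptional sets just described have a uniformly bounded number of components. Let $J$ be the closed $(\log4)$-neighborhood of their image under the logarithm. If $\log l\notin J$, Taylor's formula gives the assertion with $\beta=\beta(l)$, because $(\log4)^2/2<1$. ■

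**Lemma 3.6:** For every frame with sufficiently small gap $t$ and every direction $u$, the bracket after $M$ rounds has length at most

$$C\exp\big(-c\min\{2^{cM},\,\log(1/\omega(t))\}\big),$$

where $\log(1/0)=\infty$.

Proof: Write $\omega=\omega(t)$ and $q(\xi)=\psi(z^*+\xi)$. Define $q_0$ in the same way, with $\gamma_0$ in place of γ and with the same number $z^*$.

The points $(x^*,0)$ and $(x^*,t)$ lie in $E(t)$. By (2.2), the points $T(0)\pm te_d/(2\rho)$ therefore lie in $E(t)$ too. Hence $\psi(0)\le-t/(2\rho)$, and convexity gives $q(\xi)\ge t\xi/(2\rho^2)$. For $0<\xi\le4\rho$, inequality (3.1) applies at the point $(x,s)=T((z^*+\xi)u)$, and $\gamma(x)\le q(\xi)+s\le q(\xi)+Ct$. Consequently

$$|q(\xi)-q_0(\xi)|\le C\omega\,q(\xi)/\xi\qquad(0<\xi\le4\rho). \tag{3.5}$$

Regard $T$, φ, $u$ and $z^*$ as free parameters, and replace $q_0$ by 1 wherever it is undefined or nonpositive. This gives a single tame family to which Lemma 3.5 applies. The replacement has no effect at points where the relative error in (3.5) is less than 1.

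Consider a round with bracket length $l$. Suppose that

$$q(\xi)=a_0\,\xi^\beta(1+O(\eta))\quad\text{on }[l/4,4l],\qquad a_0>0,\quad|\beta|\le\bar\beta, \tag{3.6}$$

with η small. Since $q(2l)\ge2q(l)$, we have $\beta\ge1/2$. A subgradient of $q$ lies between the backward and forward difference quotients with step $\sqrt\eta\,l$. Hence

$$q(\xi)/q'(\xi)=(\xi/\beta)(1+O(\sqrt\eta))\qquad(l\le\xi\le3l).$$

Substitution in (2.4) gives $|\hat z-z^*|\le C\sqrt\eta\,l$. Thus a round of speed $j$ cannot fail if (3.6) holds with $\eta=\eta_j=c_04^{-j}$, where $c_0$ is a small constant.

Call $\log_2(\rho/l)$ the *depth*. A failed round increases the depth by 1, and any other round increases it by $j$. Let $D\ge1$ satisfy $\omega\le c_12^{-5D}$, with $c_1$ small. We count the rounds that start at depth at most $D$.

In these rounds $j\le2D$, so the relative error in (3.5) is at most $\eta_j$ on $[l/4,4l]$. By Lemma 3.5, a failure at speed $j$ can occur only at depths in a union of at most $C$ intervals of length at most $Cj$. Between two failures at speed $j$ the depth increases by at least $j/2$. Indeed, for $j\ge2$ the speed must be doubled from $j/2$ in between, and for $j=1$ the claim is immediate.

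There are therefore at most $C$ failures at each speed, and at most $C(1+\log D)$ in all. The number of other rounds exceeds the number of failures by at most $\log_2(4D)$. So the depth exceeds $D$ after $C(1+\log D)$ rounds. Choosing $D$ as large as this count and the condition on ω allow proves the lemma. If no $D\ge1$ is allowed, the stated bound is trivial for a suitable $C$. ■

We can now measure the progress made by the change of metric.

**Lemma 3.7:** There are $c>0$, $\bar M$ and $\bar t>0$ such that, whenever $M_k\ge\bar M$ and $t_k\le\bar t$,

$$\log\frac{t_k}{t_{k+1}}\ge c\min\{2^{cM_k},\,\log(1/\delta(t_k))\}. \tag{3.7}$$

Proof: We drop the index $k$ and write $\delta=\delta(t)$. The map $Q=R_t^{-1}T$ satisfies $Q(B(1))\subset X_t[1]\subset Q(B(\rho))$. Since $X_t[1]$ tends to the convex body $Z[1]$, both $Q$ and $Q^{-1}$ are uniformly bounded.

We use $Q$ to carry points, normals and fields into the coordinates of Lemma 3.3. Distances, norms of fields and the residuals $\nu^TV(p)$ change only by bounded factors. The last constraint of (2.6) becomes

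$$e_d^TV(y)=-\alpha\ \text{ whenever }h(y)=1,\qquad\alpha=w(T)/t\in[1/(2\rho),\,1/2]. \tag{3.8}$$

By (2.5), (3.4) and Lemmas 3.3 and 3.6, all recorded pairs are ζ-pairs for a number $\zeta\ge\delta$ with

$$\log(1/\zeta)\ge c\Theta-C,\qquad\Theta=\min\{2^{cM},\,\log(1/\delta)\}.$$

The choice of $\bar M$ and $\bar t$ makes Θ as large as we please. Let τ be the largest of $2,4,\dots,2^M$ for which $\zeta\le e^{-4\tau}$. Then $\tau\ge c\Theta$. We show that the trial with this τ is accepted and gives (3.7).

*The computed field is close to $\mathcal W$.* Each point $y_i$ of Lemma 3.4(c) is within $C\delta$ of the boundary of $X_t[1]$. For a convex body between $B(1)$ and $B(\rho)$, the boundary point in direction $u$ is a Lipschitz function of $u$, with a constant depending only on ρ. The directions $u_1,u_2,\dots$ are dense. So for large $\bar M$ and small $\bar t$, some ray search ends within $\zeta_0$ of each $y_i$.

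At such an end point, $s<\varphi$ and $\Psi_\varphi\ge0$. Hence $\gamma(x)\ge s$, and a pair is recorded. Thus Lemma 3.4(c) applies to the recorded pairs.

The field $\alpha V_0$ satisfies (3.8), and by Lemma 3.4(b) its residuals are at most $Ce^{-2\tau}$. It is therefore feasible in (2.6), and the solution $V$ has $\|V\|\le C$. Let $W$ be the orthogonal projection of $V$ on $\mathcal W$. By Lemma 3.4(b), the residuals of $V-W$ are at most $Ce^{-\tau}$. Lemma 3.4(c) now gives

$$\|V-W\|\le Ce^{-\tau}. \tag{3.9}$$

In the coordinates used by the method we thus have $\|W\|\le1+\|V\|$. By (2.7), the matrices of both flows have norm at most $e^{\tau/8}$ at all times $|\sigma'|\le\sigma$. They differ by at most $\sigma e^{\tau/8}\|V-W\|$. Returning to the coordinates of Lemma 3.3, we obtain

$$\|\exp(\sigma'V)y-\exp(\sigma'W)y\|\le\eta:=C\tau e^{-7\tau/8}\qquad(y\in Z,\ |\sigma'|\le\sigma). \tag{3.10}$$

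Moreover, the inverse of $\Phi=\exp(\sigma V)$ has Lipschitz constant at most $Ce^{\tau/8}$.

*The new level is much lower.* By (3.8) there is a number β with

$$e_d^TV(y)=-\alpha-\beta(h(y)-1)\qquad\text{for all }y.$$

At a lowest point of $Z$ the vector $-e_d$ is a normal, so $e_d^TW=0$ there. Hence $|\beta-\alpha|\le Ce^{-\tau}$ by (3.9). In particular, $c\le\beta\le1$.

Under the flow of $V$, the hyperplane $h=1$ descends monotonically. At time σ it has height

$$\lambda=1-\frac\alpha\beta(1-e^{-\beta\sigma})=e^{-\beta\sigma}+O(e^{-\tau}).$$

Since $c\tau\le\sigma\le\tau/8$, we have for large τ

$$\tfrac12e^{-\tau/8}\le\lambda\le e^{-c\tau}. \tag{3.11}$$

The trial level is $\varphi'=\lambda t$.

*The trial is accepted.* Let $y\in Z[1]$. Its $V$-trajectory has height at most 1 up to time σ, and ends at height at most λ. By (3.10), its $W$-trajectory has height less than 2, and so stays in $Z$ by Lemma 3.4(a). Thus $\Phi(y)$ is within η of $Z[\lambda+\eta]$, and by (3.4) it is within $C\eta/\lambda$ of $Z[\lambda]$.

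Conversely, let $y\in Z[\lambda]$. Its backward $V$-trajectory has height at most 1 for a time σ. The same argument shows that $\Phi^{-1}(y)$ is within $C\eta$ of $Z[1]$.

By (3.4) we also have $d_H(X_t[\lambda],Z[\lambda])\le C\delta/\lambda$. Combining these estimates gives

$$d_H(\Phi^{-1}X_t[\lambda],\,X_t[1])\le Ce^{\tau/8}\,\frac{\eta+\delta}{\lambda}\le C\tau e^{-5\tau/8}.$$

The images of these two sets under $Q^{-1}$ are $T'^{-1}E(\varphi')$ and $T^{-1}E(\varphi)$. For large τ their Hausdorff distance is at most $1/2$. Comparing support functions, we find

$$B(1/2)\subset T'^{-1}E(\varphi')\subset B(2\rho).$$

By Lemma 3.1 the trial is accepted. Hence $t_{k+1}\le\lambda t_k$, and (3.7) follows from (3.11). ■

This brings us to the main result.

**Theorem 3.8:** Let γ be convex with bounded level sets. Under (A) or (B),

$$\lim_{N\to\infty}\big(\gamma(x(N))-\gamma^*\big)^{1/N}=0.$$

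Under (A) or (B′) there is $c>0$ such that, for all sufficiently large $N$,

$$\gamma(x(N))-\gamma^*\le\exp(-\exp(cN^{1/3})). \tag{3.12}$$

Both statements also hold with $\mathrm{dist}(x(N),S)$ in place of the error in function value.

Proof: Put $\Lambda_k=\log(1/t_k)$ and $H(M)=M^3+\log\rho$. Because of the safe steps, $\Lambda_k$ grows at least linearly in $k$. By (2.3), iteration $k$ is successful if $\Lambda_{k+1}-\Lambda_k\ge H(M_k)$. Conversely, a successful iteration has $\Lambda_{k+1}-\Lambda_k\ge M_k^3-\log\rho$.

We first show that $M_k\to\infty$. Fix any $M\ge\bar M$ so large that $c2^{cM}\ge H(M)$. Since $\delta(t_k)\to0$, Lemma 3.7 shows that every sufficiently late iteration with $M_k=M$ is successful. Step 4 makes $M_k\ge M$ at arbitrarily late iterations, and $M_k$ never falls by more than one. Hence $M_k\ge M$ for all large $k$.

Let $\Sigma_k^+$ and $\Sigma_k^-$ be the sums of $M_j^2$ over the successful and the unsuccessful iterations $j<k$. A success increases $M^3$ by at most $7M^2$. An unsuccessful iteration with $M\ge2$ decreases it by at least $M^2$. The raises in Step 4 add at most $(\log_2k)^4$ altogether. Therefore

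$$M_k^3+\Sigma_k^-\le7\Sigma_k^++(\log_2k)^4+O(1).$$

As $\sum_{j\le k}M_j^2\ge k$, it follows that $\sum_{j\le k}M_j^2\le9\Sigma_k^+$ for large $k$. Hence $N_{k+1}\le C\Sigma_k^+$.

On the other hand, $\Lambda_k-\Lambda_1$ is at least the sum of $M_j^3-\log\rho$ over the successful iterations $j<k$. Since $M_j\to\infty$, we obtain $\Lambda_k/N_{k+1}\to\infty$. This proves the first statement.

Under (A) or (B′), $\delta(t)$ is bounded by a positive power of $t$. So there is a constant $b>0$ such that, for large $k$,

$$\Lambda_{k+1}\ge\Lambda_k+b\min\{2^{bM_k},\Lambda_k\},\qquad b\,2^{bM_k}\ge H(M_k). \tag{3.13}$$

Consider the condition $b\Lambda_k\ge H(M_k)$. It cannot fail for all large $k$, because (3.13) would then make $\Lambda_k$ grow geometrically, whereas $M_k\le k$.

If the condition holds at a large $k$, that iteration is successful and

$$b\Lambda_{k+1}\ge(1+b)H(M_k)\ge H(M_k+1).$$

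We also have $b\Lambda_{k+1}\ge H(\log_2(k+1))$, since $\Lambda_k$ grows at least linearly. Thus the condition holds at $k+1$, whether or not Step 4 makes a raise.

All late iterations are therefore successful, and $M_k\ge k-O(1)$. Induction in (3.13) now shows that $\Lambda_k$ is at least a positive multiple of $\min\{1+b,2^b\}^k$. Since $N_{k+1}\le Ck^3$, inequality (3.12) follows.

The statements about distances follow from (3.3). ■

We now return to the functions (1.1).

**Corollary 3.9:** Let γ have the form (1.1), be convex, and have bounded level sets. The $f_i$ need not be convex. Suppose each evaluation returns $\gamma(x)$ and the gradient of one active function.

(a) If the $f_i$ are real analytic, then (3.12) holds.

(b) Let $p$ be a positive integer. Suppose that, near a minimizer $x^*$, the $f_i$ are of class $C^p$ and $\gamma(x)\ge\gamma^*+a\|x-x^*\|^p$ with $a>0$. Then $x(N)$ converges to $x^*$ R-superlinearly in $N$. If the $p$-th derivatives are also Hölder continuous, then (3.12) holds.

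Proof: In case (a), condition (A) holds. In case (b), convexity makes the minimizer unique. Let $\gamma_0$ be the maximum of the Taylor polynomials of degree $p$ of the $f_i$ at $x^*$. This function is semialgebraic, and $|\gamma(x)-\gamma_0(x)|=o(\|x-x^*\|^p)$. The growth condition gives (B), and Hölder continuity gives (B′). ■

The case $p=2$ has exactly the smoothness assumed in [10]. Our last result shows that in this case the growth condition cannot be omitted, and that $C^2$ cannot be weakened to Lipschitz continuity of the gradient. The construction is a version of the classical resisting oracle of Nemirovsky and Yudin [18].

**Theorem 3.10:** For every deterministic method that reports a point after each evaluation, there is a convex $C^2$ function on $R$, with bounded level sets and a unique minimizer, for which the reported values do not converge R-superlinearly to $\gamma^*$. The same is true for the class of strongly convex functions with Lipschitz continuous derivative.

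Proof: Let $r=1/10$ and $a\in\{1/2,1\}$. Choose a smooth function χ with $\chi''>0$ such that

$$\chi(x)=x^2\ \text{ for }|x|\ge1,\qquad\chi(x)=\tfrac12+a(x-\tfrac12)^2\ \text{ for }|x-\tfrac12|\le r.$$

This is possible because, on each of the two remaining intervals, the slope of the chord lies strictly between the prescribed end slopes.

Start with the function $x^2$ and the interval $I_0=[-1,1]$. Suppose the current function equals $b_j+a^j(x-c_j)^2$ on $I_j=[c_j-r^j,c_j+r^j]$, and the first $j$ points evaluated or reported lie outside $I_j$. Replace it on $I_j$ by

$$b_j+(ar^2)^j\chi(\pm(x-c_j)/r^j).$$

The two signs give disjoint intervals $I_{j+1}$. Choose one that misses the next point. No earlier answer is changed.

The limit function is convex. On $I_j\setminus I_{j+1}$ its second derivative lies between two fixed positive multiples of $a^j$. It is thus strictly convex and $C^2$ if $a=1/2$, and strongly convex with Lipschitz continuous derivative if $a=1$.

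Its least value is $b_j+\frac12\sum_{i\ge j}(ar^2)^i$, while outside $I_j$ its values are at least $b_j+(ar^2)^j$. So the $j$-th point has error at least $0.49(ar^2)^j$. The point reported after $N$ evaluations has $j\le2N+1$, which proves the theorem. ■

## 4. Conclusions

For the convex problems of Corollary 3.9, the inactive gradients are not needed either to prevent jamming or to obtain superlinear convergence. Under condition (A) even the representation as a finite maximum is unnecessary. What the method learns is how the level sets shrink, and to leading order this is described by one affine vector field, whatever the number of pieces.

Constraints fit into the same scheme, as they do in [10]. Consider

$$\min\ \gamma(x)\qquad\text{s.t.}\quad\Gamma(x)\le0,$$

where γ and Γ are convex and tame on cubes, the feasible level sets are bounded, and a point $x^0$ with $\Gamma(x^0)<0$ is given. We add $\Gamma(x)$ to the maximum that defines $\Psi_\varphi$. A ray search records a pair when $\max\{\gamma(x)-s,\Gamma(x)\}\ge0$, using a subgradient of this maximum. Strict feasibility of $x^0$ ensures that this subgradient is nonzero and that $\psi(0)<0$. With level sets and epigraph restricted to the feasible set, the proof under (A) applies unchanged and gives (3.12).

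The superlinear estimates are asymptotic. We have no bound on the number of directions needed in Lemma 3.4(c), or on the gap at which the fast rate begins. The analysis assumes exact evaluations and exact real arithmetic, including matrix exponentials, and the method has not been tested numerically. Inequality (3.12) does not give an R-order greater than one. Whether $O(\log\log(1/\varepsilon))$ evaluations suffice for every subanalytic convex function with bounded level sets is left open.

## References

[1] J. Abbott, "Quadratic interval refinement for real roots", ACM Commun. Comput. Algebra 48 (2014) pp. 3-12.

[2] J.-P. Benzécri, "Sur les variétés localement affines et localement projectives", Bull. Soc. Math. France 88 (1960) pp. 229-332.

[3] J. Bolte, A. Daniilidis and A.S. Lewis, "Tame functions are semismooth", Mathematical Programming 117 (2009) pp. 5-19.

[4] V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems", Math. Oper. Res. 49 (2024).

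[5] D. Davis and L. Jiang, "A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth", Found. Comput. Math. 25 (2025).

[6] V.F. Dem'yanov and V.N. Malozemov, Introduction to minimax (Wiley, New York, 1974).

[7] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", Duke Math. J. 84 (1996) pp. 497-540.

[8] B. Gebken, "Technical results on the convergence of quasi-Newton methods for nonsmooth optimization", arXiv:2511.03296 (2025).

[9] M. Grötschel, L. Lovász and A. Schrijver, Geometric algorithms and combinatorial optimization (Springer, Berlin, 1988).

[10] S.P. Han, "Variable metric methods for minimizing a class of nondifferentiable functions", Report TR77-322, Department of Computer Science, Cornell University (1977).

[11] D.H. Jacobson and W. Oksman, "An algorithm that minimizes homogeneous functions of N variables in N+2 iterations and rapidly minimizes general functions", J. Math. Anal. Appl. 38 (1972) pp. 535-552.

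[12] C. Lemaréchal, "An extension of Davidon methods to non differentiable problems", Mathematical Programming Study 3 (1975) pp. 95-109.

[13] C. Lemaréchal and R. Mifflin, "Global and superlinear convergence of an algorithm for one-dimensional minimization of convex functions", Mathematical Programming 24 (1982) pp. 241-256.

[14] A.S. Lewis and C. Wylie, "A simple Newton method for local nonsmooth optimization", arXiv:1907.11742 (2019).

[15] R. Mifflin and C. Sagastizábal, "A VU-algorithm for convex minimization", Mathematical Programming 104 (2005) pp. 583-608.

[16] R. Mifflin and C. Sagastizábal, "A science fiction story in nonsmooth optimization originating at IIASA", Documenta Mathematica, Extra Volume ISMP (2012) pp. 291-300.

[17] R. Mifflin, D. Sun and L. Qi, "Quasi-Newton bundle-type methods for nondifferentiable convex optimization", SIAM J. Optimization 8 (1998) pp. 583-603.

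[18] A.S. Nemirovsky and D.B. Yudin, Problem complexity and method efficiency in optimization (Wiley, New York, 1983).

[19] R.T. Rockafellar, Convex analysis (Princeton University Press, Princeton, 1970).

[20] M. Sagraloff and K. Mehlhorn, "Computing real roots of real polynomials", J. Symbolic Computation 73 (2016) pp. 46-86.

[21] P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions", Mathematical Programming Study 3 (1975) pp. 145-173.

[22] Y. Xie, "BFGS on convex nonsmooth functions: convergence and failure", arXiv:2611.39599 (2026).
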